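# Impossibility Theorems for Domain Adaptation with Target Labels: Source Data Are Either Sufficient or Useless

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain adaptation learner is trained on one distribution and evaluated on another. Ben-David, Lu, Luu and Pál (2010) proved that covariate shift does not guarantee its success, even when combined with similar unlabeled distributions or with a hypothesis that is accurate on both domains. Their theorems concern learners that see no target labels, and they asked when source data help a learner that does see some.

We extend both theorems to such learners. The source distribution covers the target, the source and unlabeled samples may grow arbitrarily fast with the number of target labels, and a single task defeats the learner at infinitely many sample sizes. These statements hold exactly for the classes with an infinite Littlestone tree.

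We then answer the question in terms of learning rates, for five sets of assumptions and every pointwise separable class on a Polish space. There are only two outcomes. Either source and unlabeled data give nearly exponential rates with no target labels, or they give no rate that the target labels could not give alone. On uncountable domains, Littlestone trees do not by themselves determine the outcome, and we identify the missing condition.

## 1 Introduction

Labeled data from the domain of interest are often scarce, while data from a related domain are plentiful. A hospital may have a few hundred annotated scans of its own and access to millions annotated elsewhere. One would hope that, if the labeling rule is shared and the outside data cover every kind of local patient, a large enough outside collection will make the local error fall faster.

Two questions arise.

- Do the known impossibility theorems survive when the learner has target labels and the task stays fixed as the samples grow?
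- For which hypothesis classes, and under which assumptions, do source data improve the learning rate?

Holding the task fixed matters. A lower bound that picks a new task for each sample size leaves open that every individual task is eventually learned very fast. We will see that this happens for some classes and not for others.

### 1.1 Related work

Ben-David et al. (2006) bound the target error using a distance $d_{H\Delta H}$ between the marginals and the best joint error $\lambda_H$. Ben-David, Lu, Luu and Pál (2010) show that covariate shift can replace neither term: without target labels, the error is at least $1/2$ with probability at least $1/2$. Their distributions have disjoint supports. They observe that small weights can be added to make the supports overlap, but those weights must shrink as the sample grows.

The closest strengthening is due to Ben-David and Urner (2012). For the class of the two constant functions on a finite domain $X$, they show that order $\sqrt{|X|}$ examples are needed even with density ratio at most 2, zero distance and a realizable target. Their learner has no target labels, and their hard task depends on the sample size. We use their idea of hiding the target in a random half of the source's support. Robins and Ritov (1997) study a related obstacle in missing-data problems.

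Blitzer et al. (2007) give upper bounds with target labels. Kpotufe and Martinet (2018) and Hanneke and Kpotufe (2019) determine minimax rates in both sample sizes under quantitative transfer conditions. Their lower bounds also let the task vary with the sample sizes.

Lower bounds for a fixed distribution go back to Devroye (1982) and Antos and Lugosi (1998). In the absence of shift, the optimal rates were classified by Bousquet et al. (2021) in the realizable case and by Hanneke and Moran (2026) in the agnostic case. Their rates are our benchmark. From this line of work we also borrow constructions with rapidly decreasing masses, and majority votes over batches.

### 1.2 Our Results

Theorems 1 and 2 extend the two theorems of Ben-David et al. (2010). Consider any learner with $\ell$ target labels and $N(\ell)$ source and unlabeled examples, where $N$ is arbitrary. On one task with overlapping supports, it has error about $1/2$ at $\ell=0$ and error $\Omega(1/\ell)$ for infinitely many $\ell$, each with probability about $1/2$. For VC classes, target labels alone already give the rate $1/\ell$.

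Theorem 3 is the dichotomy between sufficient and useless source data. Its negative part persists when covariate shift, $d_{H\Delta H}\le\epsilon$ and $\lambda_H\le\epsilon$ hold together, for any fixed $\epsilon>0$. The upper bound of Ben-David et al. (2006) lets source data bring the error of a VC class down to $O(\epsilon)$ on such tasks. Theorem 3 concerns the rate at which the remaining excess error decays.

Sections 2 and 3 set up the model. Section 4 analyzes four examples, from which Section 5 builds the impossibility results. Section 6 gives the matching learners.

## 2 Preliminary Definitions and Notation

Let $X$ be a Polish space and $H$ a nonempty class of Borel functions $X\to\{0,1\}$. We assume that $H$ is *pointwise separable*: each member is a pointwise limit of a sequence from a fixed countable subclass $H_0$. Countable classes, thresholds and halfspaces qualify.

We write $Q$ for the source and $P$ for the target distribution on $X\times\{0,1\}$, with marginals $Q_X,P_X$. Put $\mathrm{Err}^P(g)=P\{g(x)\ne y\}$ and $\mathrm{Err}^P(H)=\inf_{h\in H}\mathrm{Err}^P(h)$, and let

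$$d_{H\Delta H}=2\sup_{h,h'\in H}|P_X\{h\ne h'\}-Q_X\{h\ne h'\}|,\qquad \lambda_H=\inf_{h\in H}[\mathrm{Err}^Q(h)+\mathrm{Err}^P(h)].$$

Replacing $H$ by $H_0$ changes neither these quantities nor the labelings realized on finite sets. The measurability requirements of the results we cite are therefore met.

**Definition 1** (Task). A *task* is a pair $(Q,P)$ with a common conditional label probability $\eta(x)=\Pr[y=1\mid x]$ (*covariate shift*) and with $P_X\ll Q_X$ (*overlap*). It is *noise-free* if $\eta$ takes values in $\{0,1\}$. It has *bounded ratio* if $P\le CQ$ for some finite $C$, which the learner need not know.

**Definition 2** (Learner). A *budget* is a nondecreasing function $N$ from the nonnegative integers to themselves. For each $\ell\ge0$, a learner $A$ with budget $N$ receives independent samples of $N(\ell)$ examples from $Q$, $N(\ell)$ points from $P_X$, and $\ell$ examples from $P$. It outputs a classifier $A_\ell$, whose expected excess error is

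$$\mathcal E_\ell=\mathbb E\,\mathrm{Err}^P(A_\ell)-\mathrm{Err}^P(H).$$

Learners are universally measurable, may be randomized, and may output classifiers outside $H$. A learner is *target-only* if $N\equiv0$.

**Definition 3** (Rate). A *rate* is a nonincreasing function $R:(0,\infty)\to(0,\infty)$ tending to zero. Write $R_j(\ell)=jR(\ell/j)$, which increases with $j$. A learner *achieves* $R$ on a family of tasks if each task in the family has a positive integer $j$ such that $\mathcal E_\ell\le R_j(\ell)$ for all $\ell\ge1$.

This is the notion of Bousquet et al. (2021).

**Definition 4** (Sufficient and Useless Source Data). Fix a family of tasks.

(a) Source data are *sufficient* if, for every $\psi(n)=o(n)$, some learner using $n$ source examples, $n$ unlabeled target points and no target labels has expected excess error at most $Ce^{-\psi(n)}$ on each task. The constant $C$ may depend on the task.

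(b) Source data are *useless* if every rate achieved by any learner, with any budget, is also achieved by a target-only learner.

In case (a), every rate is achieved with a suitable budget.

## 3 Assumptions, Classes and Target-Only Rates

**Families of tasks.** We consider five families.

- $\mathcal T_1$: tasks with $\lambda_H=0$.
- $\mathcal T_2$: tasks with bounded ratio and $\mathrm{Err}^P(H)=0$.
- $\mathcal T_3$: tasks with $\mathrm{Err}^P(H)=0$.
- $\mathcal T_4$: tasks with bounded ratio.
- $\mathcal T_5$: all tasks.

Throughout, $\epsilon\in(0,1/2)$. A task is *$\epsilon$-close* if $d_{H\Delta H}\le\epsilon$ and $\lambda_H\le\epsilon$. Within $\mathcal T_2$ and $\mathcal T_4$ we also require $P\le(1+\epsilon)Q$.

**Kinds of classes.** An *infinite Littlestone tree* for $H$ is a complete infinite binary tree whose nodes are points of $X$, with the two edges below each node labeled 0 and 1, such that every finite path from the root is consistent with some $h\in H$.

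**Definition 5.** The class $H$ is *large* if it has an infinite Littlestone tree. Otherwise, it is *small* if for some countable $D\subseteq X$ it has only finitely many restrictions to $X\setminus D$, and *intermediate* if there is no such $D$.

Thresholds on $[0,1]$ are large. The integer thresholds $\{\mathbf 1[x<k]:k\in\mathbb N\}$ are small on the domain $\mathbb N$ and intermediate on the domain $\mathbb R$.

**Target-only rates.** We use three published results. They mention infinite VCL trees, a structure defined by Bousquet et al. (2021) that we need only through these statements. A distribution $P$ is *realizable* if $\mathrm{Err}^P(H)=0$.

- **(F1)** (Bousquet et al., 2021.) On realizable distributions, a target-only learner achieves $e^{-\ell}$ if $H$ is not large, and $1/\ell$ if $H$ has no infinite VCL tree. If $H$ has an infinite VCL tree, no rate is achievable. If $|H|\ge3$, rates faster than exponential are not achievable.
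- **(F2)** (Hanneke and Moran, 2026.) On all distributions, each rate $e^{-o(\ell)}$ is achieved by a target-only learner if $H$ is not large. The rate $\ell^{-1/2}$ is achieved if $H$ has no infinite VCL tree.
- **(F3)** (Bousquet et al., 2021, Section 4.) If $H$ is not large, there is a supervised learner $B$ with $\Pr_{S\sim P^k}[\mathrm{Err}^P(B(S))>0]\to0$ as $k\to\infty$, for every realizable $P$. It is their online learner that makes finitely many mistakes, updated only when it errs.

**Lemma 1.** If a learner achieves the rate $\rho$ but not the rate $R$, then $\liminf_\ell R_j(\ell)/\rho(\ell)=0$ for every $j$.

*Proof.* Otherwise there are $j$ and $C$ with $\rho(\ell)\le CR_j(\ell)$ for all integers $\ell\ge1$. For $\ell\ge i$ we then have $\rho_i(\ell)\le i\rho(\lfloor \ell/i\rfloor)\le Cij\,R(\ell/(2ij))$. A larger constant covers the finitely many $\ell<i$, so the learner achieves $R$. □

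The next lemma describes the three kinds of classes. Part (c) is a version of the eluder sequences used by Hanneke and Xu (2024), with uncountable sets in place of points.

**Lemma 2.**

(a) If $H$ is large, there is a collection of labelings of finite sets, called *live*, with the following properties. The empty labeling is live, and every live labeling is consistent with a member of $H$. For every live labeling of a set $V$ and every $M$, there are $M$ points outside $V$ and two live extensions to these points that disagree on all $M$ of them.

(b) If $H$ is not large and $D$ is countable, the closure of $H|_D$ in $\{0,1\}^D$ is countable.

(c) If $H$ is intermediate, there are a Borel function $h^*$, hypotheses $h_1,h_2,\ldots\in H$, and disjoint Borel sets $\{x_0\},W_1,W_2,\ldots$, with each $W_k$ uncountable, such that

$$h_k=h^*\text{ on }\{x_0\}\cup W_1\cup\dots\cup W_{k-1},\qquad h_k=1-h^*\text{ on }W_k.$$

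*Proof.* Suppose $D$ is countable and the closure $K_0$ of $H|_D$ is uncountable. Delete every cylinder that contains only countably many members of $K_0$, and call what remains $K$. Only countably many members were deleted, so any cylinder meeting $K$ meets it in an uncountable set. Such a set contains two functions that differ at infinitely many points. Call a labeling live if its cylinder meets $K$. All the properties in (a) follow.

If $H$ is large, take $D$ to be the set of nodes of the tree. By compactness, each infinite branch is consistent with a member of $K_0$, and distinct branches give distinct members. So $K_0$ is uncountable, which proves (a). Conversely, extending live labelings repeatedly with $M=1$ builds an infinite Littlestone tree, which proves (b).

For (c), there are $g_1,g_2,\ldots\in H_0$ that pairwise differ on uncountable sets. Otherwise, removing all countable disagreement sets of pairs in $H_0$ would leave finitely many restrictions of $H_0$, and hence of $H$.

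Some subsequence converges pointwise. If none did, every infinite set of indices would be split into two infinite sets by the values $g_i(x)$ at some $x$, and repeated splitting would build an infinite Littlestone tree. Pass to such a subsequence, with limit $h^*$, and put $E_i=\{g_i\ne h^*\}$.

Each point lies in finitely many $E_i$, and at most one $E_i$ is countable. Fix any $x_0$ and discard finitely many terms, so that every $E_i$ is uncountable and omits $x_0$. Let $i_1=1$. As $i$ grows, the sets $E_{i_k}\setminus\bigcup_{j\ge i}E_j$ increase to $E_{i_k}$. So one of them, with $i=i_{k+1}>i_k$, is uncountable. Call it $W_k$, and set $h_k=g_{i_k}$. □

## 4 Demonstrating How Source Data Mislead

Our tasks contain an *anchor*, a point $x_0$ with a deterministic label and positive mass under both distributions. To *add a block* is to move some source mass and some target mass from the anchor to new points.

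Most blocks are chosen at random. The following birthday argument lets us analyze their average, which need not satisfy covariate shift.

**Lemma 3.** Let

$$Q=Q^\circ+\frac qM\sum_{i=1}^MQ_i,\qquad P=P^\circ+\frac pM\sum_{i=1}^MP_i,$$

where $Q^\circ,P^\circ$ are fixed measures of masses $1-q,1-p$, and the $(Q_i,P_i)$ are independent random pairs of distributions. Let $(\bar Q,\bar P)$ be the expectation of $(Q,P)$, called the *mean pair*. Let $\zeta>0$. If $M$ is large enough in terms of $\ell,N(\ell),\zeta$ alone, then for every learner and every $a$,

$$\mathbb E\,\mathrm{Err}^P(A_\ell)\ge\mathbb E\,\mathrm{Err}^{\bar P}(A_\ell)-\zeta,$$

$$\Pr[\mathrm{Err}^P(A_\ell)>a-\zeta]\ge\Pr[\mathrm{Err}^{\bar P}(A_\ell)\ge a]-\zeta.$$

On the left, the learner runs on $(Q,P)$ and we also average over this pair. On the right, it runs on the mean pair.

*Proof.* Draw $r$ extra target examples for testing, making $s=2N(\ell)+\ell+r$ draws in all. Generate each draw by first choosing a mixture component. Some index $i$ is chosen twice with probability at most $s^2/M$. Given choices with no repetition, independence shows that the draws have the same law as under the mean pair. The two laws are therefore within total variation distance $s^2/M$.

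Taking $r=1$ gives the first claim. By Chebyshev's inequality, in either experiment the test error differs from the true error by $\zeta/2$ or more with probability at most $1/(r\zeta^2)$. The second claim thus holds with a loss in probability of $2/(r\zeta^2)+s^2/M$. Choose $r$ and then $M$. □

In Examples 6 and 7, $H$ is large. We start from a finitely supported task and a live labeling that is defined on both supports and is Bayes optimal for the target. Each example preserves this situation. It holds initially for the task concentrated on an anchor with a live label.

**Example 6** (A Rare Point). Take a new point $x$ at which both extensions are live. For $b\in\{0,1\}$, add $(x,b)$ with source mass $q>0$ and target mass $p$. On the event that neither labeled sample contains $x$, the law of the input does not depend on $b$. So for one value of $b$,

$$\Pr[\mathrm{Err}^P(A_\ell)\ge p]\ge\tfrac12(1-q)^{N(\ell)}(1-p)^\ell.\tag{1}$$

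**Example 7** (A Hidden Half). Take a new set $W$ of $2M$ points, with live extensions $f_0,f_1$ that disagree on all of $W$. Split $W$ into pairs, and let $S$ contain one point from each pair, chosen uniformly and independently.

Fix $b\in\{0,1\}$ and $\gamma\in(0,1/2]$. A point $x$ gets label $f_b(x)$ with probability $1/2+\gamma$ if $x\in S$, and with probability $1/2-\gamma$ if $x\in W\setminus S$. Spread source mass $q$ uniformly on $W$ and target mass $p$ uniformly on $S$. Then:

1. Every choice of $S$ gives a task, with ratio at most $2p/q$ on the block.
2. The labeling $f_b$ is Bayes optimal for every resulting target and for the mean target. Its error is the same in all of them and equals $\mathrm{Err}^P(H)$.
3. In the mean pair, both marginals are uniform on $W$, source labels there are fair coins, and target labels equal $f_b$ with probability $1/2+\gamma$. So only the target labels carry information about $b$.

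*The noise-free case.* Let $\gamma=1/2$. The labeled target sample misses $W$ with probability $(1-p)^\ell$, and every classifier disagrees with $f_0$ or with $f_1$ on at least half of $W$. So for some $b$, the error in the mean pair is at least $p/2$ with probability at least $(1-p)^\ell/2$. By Lemma 3, for any $\zeta>0$ and large $M$, some $S$ gives

$$\Pr[\mathrm{Err}^P(A_\ell)>p/2-\zeta]\ge\tfrac12(1-p)^\ell-2\zeta.\tag{2}$$

If $H$ has finite VC dimension $v$, we may also require the uniform distributions on $S$ and $W$ to differ by at most $\zeta$ on every set $\{h\ne h'\}$. By Sauer's lemma and Hoeffding's inequality, this fails with probability at most $2(2M+1)^{2v}e^{-2M\zeta^2}$. For large $M$ this is below $\zeta$, which (2) already allows for.

*The noisy case.* Let $\ell\ge1/p$ and $\gamma=1/(8\sqrt{p\ell})$. The Kullback–Leibler divergence between the inputs under the two mean pairs is

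$$2\ell p\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\ell p\gamma^2=\tfrac14.$$

By Pinsker's inequality, their total variation distance is below $1/2$. So for some $b$, the expected fraction of $W$ on which $A_\ell\ne f_b$ is at least $1/4$. This costs an excess error of at least $2\gamma p/4=\sqrt{p/\ell}/16$. By item 2 and Lemma 3, for large $M$ some $S$ gives

$$\mathcal E_\ell>\tfrac1{20}\sqrt{p/\ell}.\tag{3}$$

In Examples 8 and 9, $H$ is intermediate and we use Lemma 2(c). The anchor is $(x_0,h^*(x_0))$. We start from a task with finite support in $\{x_0\}\cup W_1\cup\dots\cup W_{k-1}$ for whose target $h^*$ is Bayes optimal. We add a finite block in $W_k$ on which $h^*$ remains Bayes optimal. Then $h_{k+1}$ attains the Bayes error of the new target.

Since $W_k$ is an uncountable Borel set, it carries a nonatomic probability measure $\nu$. Let $\nu^\theta$ be the distribution that draws $x\sim\nu$ and labels it $h^*(x)$ with probability $\theta$. Put $\beta=\nu\{A_\ell\ne h^*\}$. Let $x_1,x_1',\ldots,x_M,x_M'$ be independent draws from $\nu$, which are almost surely distinct.

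Each example first forms a *decoy* task on which $1-h^*$ is the right prediction in $W_k$. It then turns success on the decoy into failure on another task.

**Example 8** (A Noise-Free Decoy). Suppose the starting target is realizable. The decoy adds $p\nu^0$ to both distributions, so $h_k$ has zero error on its target. Assume that on the decoy

$$\mathcal E_\ell\le\tfrac p2(1-p)^\ell.\tag{4}$$

Let $G$ be the event that the labeled target sample misses $W_k$, so $\Pr[G]=(1-p)^\ell$. The error on the decoy is at least $p(1-\beta)$. Hence $\mathbb E[\beta\mathbf 1_G]\ge(1-p)^\ell/2$.

Now add a different block in place of the decoy's. Label each $x_i$ by $h^*$ and each $x_i'$ by $1-h^*$. The target gives each $x_i$ mass $p/M$. The source gives each $x_i'$ mass $p/M$ and each $x_i$ mass $t/M$. For $t>0$ this is a task with a realizable target.

Its mean pair adds $p\nu^1$ to the target and $p\nu^0+t\nu^1$ to the source. At $t=0$, the input on the event $G$ has the same law as under the decoy, so the expected error is at least $p\,\mathbb E[\beta\mathbf 1_G]\ge p(1-p)^\ell/2$. By continuity in $t$ and Lemma 3, for small $t\in(0,p)$ and large $M$, some choice of the points gives

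$$\mathcal E_\ell>\tfrac p3(1-p)^\ell.\tag{5}$$

**Example 9** (A Noisy Decoy). The decoy adds $2p\nu^{1/3}$ to the source and $p\nu^{1/3}$ to the target. Then $h_k$ is Bayes optimal, and the excess error is at least $p(1-\beta)/3$. Assume that $\mathcal E_\ell\le p/6$ on the decoy, so that $\mathbb E\beta\ge1/2$ there.

For the replacement block, label $x_i$ by $h^*(x_i)$ with probability $2/3$, and always label $x_i'$ by $1-h^*(x_i')$. The source gives mass $p/M$ to each of the $2M$ points. The target gives mass $p/M$ to each $x_i$. The ratio on the block is at most 1.

The mean pair adds $2p\nu^{1/3}$ to the source and $p\nu^{2/3}$ to the target, so it differs from the decoy only in the target labels. For one labeled target example, the likelihood ratio of the decoy to the mean pair has second moment

$$1-p+p\Big(\frac{(1/3)^2}{2/3}+\frac{(2/3)^2}{1/3}\Big)=1+\frac p2.$$

By the Cauchy–Schwarz inequality, $\mathbb E\beta\ge\mathbb E\beta^2\ge\frac14(1+p/2)^{-\ell}$ under the mean pair. There the error exceeds the Bayes error by at least $p\beta/3$, and every choice of the points has that same Bayes error. By Lemma 3, for large $M$ some choice gives

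$$\mathcal E_\ell>\tfrac p{13}e^{-p\ell/2}.\tag{6}$$

## 5 Impossibility Results

We first explain how to place infinitely many blocks in one task.

**Lemma 4.** Fix a learner. Let $\tau_0$ be a finitely supported task whose anchor has mass at least $\epsilon$ under both distributions. Suppose that, given $\tau_{k-1}$ and any sufficiently small $\delta_k>0$, we can form a task $\tau_k$ by adding a finite block of source and target masses at most $\delta_k$. Suppose each $\tau_k$ comes with an inequality of the form

$$\mathcal E_{\ell_k}>a_k\qquad\text{or}\qquad\Pr[\mathrm{Err}^P(A_{\ell_k})>a_k]>b_k.$$

Then the $\delta_k$ can be chosen, with sum at most $\epsilon/4$, so that the $\tau_k$ converge in total variation to a task satisfying all these inequalities.

*Proof.* Changing both distributions by at most $\delta$ in total variation changes every classifier's error by at most $\delta$. It changes the law of the input by at most $(2N(\ell_k)+\ell_k)\delta$. The $k$th inequality is strict, so it survives all changes up to some $\theta_k>0$. Choose $\delta_k\le2^{-k}\min\{\epsilon/4,\theta_0,\ldots,\theta_{k-1}\}$.

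The blocks are disjoint and the anchor keeps positive source mass. So the limit satisfies covariate shift and overlap. □

The conditions $\lambda_H=0$ and $\mathrm{Err}^P(H)=0$ pass to the limit.

Suppose $\tau_0$ is concentrated on the anchor, in which case we attach no inequality to it. Then the anchor keeps mass at least $1-\epsilon/4$ under both distributions, and its label is consistent with $H$. Hence $d_{H\Delta H}\le\epsilon/2$, $\lambda_H\le\epsilon/2$, and the ratio at the anchor is at most $1+\epsilon$. All tasks that arise, including decoys and the limit, are therefore $\epsilon$-close, provided that in $\mathcal T_2$ and $\mathcal T_4$ the blocks have ratio at most 1.

**Theorem 1** (Covariate shift and $\lambda_H=0$, with target labels). *Let $H$ have an infinite Littlestone tree, and let $\Lambda$ be an infinite set of positive integers. For every budget and every learner $A$, there is a noise-free task such that*

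1. *$\lambda_H=0$.*
2. *Covariate shift holds, and $P$ and $Q$ are discrete with the same atoms.*
3. *For $\ell=0$ and for infinitely many $\ell\in\Lambda$,*
$$\Pr\Big[\mathrm{Err}^P(A_\ell)>\frac{1/2}{1+\ell/\epsilon}\Big]>\frac12-\epsilon.$$

*If $\ell=0$ is omitted from item 3, the task can be taken $\epsilon$-close in $\mathcal T_1$.*

*Proof.* Put $p(\ell)=(1-\epsilon)/(1+\ell/\epsilon)$, so that $(1-p(\ell))^\ell\ge1-\epsilon$. By (1), Example 6 with $p=p(\ell)$ and small enough $q$ gives item 3 at $\ell$.

Form $\tau_0$ by adding this block for $\ell=0$ to the anchor. Then apply Lemma 4, choosing at step $k$ a new $\ell_k\in\Lambda$ with $p(\ell_k)\le\delta_k$, and $q\le\delta_k$. At every stage both distributions are labeled by a live labeling, so $\lambda_H=0$. For the last claim, start from the anchor alone. □

**Theorem 2** (Covariate shift and small $d_{H\Delta H}$, with target labels). *Let $H$ have an infinite Littlestone tree, and let $\Lambda$ be an infinite set of positive integers. For every budget and every learner $A$, there is a noise-free task such that*

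1. *$\mathrm{Err}^P(H)=0$, and $d_{H\Delta H}\le\epsilon$ if $H$ has finite VC dimension.*
2. *Covariate shift holds, and $P\le2Q$.*
3. *For $\ell=0$ and for infinitely many $\ell\in\Lambda$,*
$$\Pr\Big[\mathrm{Err}^P(A_\ell)>\frac{1/2-\epsilon}{1+\ell/\epsilon}\Big]>\frac12-\epsilon.$$

*If $\ell=0$ is omitted from item 3, the task can be taken $\epsilon$-close in $\mathcal T_2$, whatever the VC dimension.*

*Proof.* By (2), the noise-free case of Example 7 with $p=p(\ell)$ and small enough $\zeta$ gives item 3 at $\ell$.

Form $\tau_0$ using $\ell=0$, $q=p=1-\epsilon$ and $\zeta<\epsilon/4$. Its ratio is at most 2, and $d_{H\Delta H}\le\epsilon/2$ if the VC dimension is finite. Apply Lemma 4 with new values $\ell_k\in\Lambda$ and $q=2p(\ell_k)\le\delta_k$.

The later blocks have ratio at most 1. Together they change $P_X(E)-Q_X(E)$ by at most $\epsilon/4$ for every set $E$, and so add at most $\epsilon/2$ to the distance. The final ratio at the anchor is at most $\epsilon/(3\epsilon/4)<2$. Every target along the way is labeled by a live labeling, so $\mathrm{Err}^P(H)=0$. For the last claim, start from the anchor alone. □

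At $\ell=0$ these are, up to $\epsilon$, the conclusions of Ben-David et al. (2010), now with overlap. The labeled source is chosen after the learner. This is unavoidable, since under overlap it determines the target labels.

For one prescribed $\ell$, a single block is enough and no tree is needed. Theorem 1 then requires only two hypotheses that agree at one point and differ at another, which follows from the chain condition in the original theorem. Theorem 2 requires pairs of hypotheses that agree somewhere and differ on arbitrarily many points.

**Theorem 3** (Source data are sufficient or useless). *For every pointwise separable class $H$ on a Polish space, the value of source data is as follows.*

| Family | $H$ small | $H$ intermediate | $H$ large |
|---|---|---|---|
| $\mathcal T_1$: $\lambda_H=0$ | sufficient | sufficient | useless |
| $\mathcal T_2$: realizable target, bounded ratio | sufficient | sufficient | useless |
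| $\mathcal T_3$: realizable target | sufficient | useless | useless |
| $\mathcal T_4$: bounded ratio | sufficient | useless | useless |
| $\mathcal T_5$: all tasks | sufficient | useless | useless |

*In each useless case and for every $\epsilon$, even a rate achieved only on the $\epsilon$-close tasks of the family is achieved on the whole family by a target-only learner.*

By (F1), the two outcomes exclude each other when $|H|\ge3$. The first two rows also show that Theorems 1 and 2 fail for every class without an infinite Littlestone tree.

*Proof of the useless cases.* Suppose $A$ achieves $R$ on the $\epsilon$-close tasks, while no target-only learner achieves $R$ on the family. We derive a contradiction. The families $\mathcal T_4\subseteq\mathcal T_5$ have the same targets, so $\mathcal T_5$ needs no separate treatment. Each use of Lemma 4 below starts from the anchor alone.

*Case 1: $H$ is large and has an infinite VCL tree.* Realizable tasks with $Q=P$ are $\epsilon$-close in every family. Given $n$ examples from such a $P$, simulate $A$ at the largest $\ell=\ell(n)$ with $2N(\ell)+\ell\le n$. Then $\ell(n)\to\infty$, and the expected error is at most $R_j(\ell(n))$ for some $j$. For every $j$, this is eventually below $R(\sqrt{\ell(n)})^{1/2}$, which tends to zero and does not depend on $P$. This contradicts (F1).

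*Case 2: $H$ is large with no infinite VCL tree, and the family is $\mathcal T_1$, $\mathcal T_2$ or $\mathcal T_3$.* By (F1) and Lemma 1, there are $\ell_1<\ell_2<\cdots$ with $R_k(\ell_k)\le1/(k\ell_k)$. So on every $\epsilon$-close task, $\limsup_k\ell_k\mathcal E_{\ell_k}\le0$. Taking $\Lambda=\{\ell_k\}$ contradicts Theorem 1 for $\mathcal T_1$ and $\mathcal T_3$, and Theorem 2 for $\mathcal T_2$.

In the remaining cases, step $k$ of Lemma 4 arranges that $\mathcal E_{\ell_k}>R_k(\ell_k)$. The limit is then an $\epsilon$-close task of the family for which no $j$ satisfies Definition 3.

*Case 3: $H$ is large with no infinite VCL tree, and the family is $\mathcal T_4$.* Put $p=\delta_k/2$ and $q=2p$. By (F2) and Lemma 1, some $\ell_k\ge1/p$ has $R_k(\ell_k)\le\sqrt{p/\ell_k}/20$. Apply (3).

*Case 4: $H$ is intermediate, and the family is $\mathcal T_3$.* Put $p=\delta_k/2$ and form the decoy of Example 8. It is an $\epsilon$-close task of $\mathcal T_3$, so on it $\mathcal E_\ell\le R_j(\ell)$ for some $j\ge k$ and all $\ell\ge1$. By (F1) and Lemma 1, some $\ell_k$ has

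$$R_j(\ell_k)\le\tfrac p3e^{-\ell_k}\le\tfrac p3(1-p)^{\ell_k}.$$

Thus (4) holds, and (5) gives $\mathcal E_{\ell_k}>R_j(\ell_k)\ge R_k(\ell_k)$.

*Case 5: $H$ is intermediate, and the family is $\mathcal T_4$.* By (F2), $R$ is not of the form $e^{-o(\ell)}$. So there is $a>0$ with $R(t)\le e^{-at}$ for infinitely many integers $t$. Put $p=\min\{\delta_k/2,a/k\}$ and form the decoy of Example 9. It is an $\epsilon$-close task of $\mathcal T_4$, so on it $\mathcal E_\ell\le p/6$ for all large $\ell$. For $\ell_k=kt$, with $t$ as above and large enough,

$$R_k(\ell_k)\le ke^{-p\ell_k}\le\tfrac p{13}e^{-p\ell_k/2}.$$

Apply (6). □

## 6 Matching Possibility Results

We now prove the sufficient cases of Theorem 3. We may assume $\psi\ge1$. Let $\mathcal A$ be the countable algebra generated by a countable base of $X$. Under any finite Borel measure, every Borel set can be approximated in measure by members of $\mathcal A$.

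**Lemma 5.** Suppose a learner with $s$ source examples, $s$ unlabeled target points and no target labels has zero target error with probability tending to 1, on every task of a family. Then source data are sufficient for that family.

*Proof.* Run it on $r=\lfloor n/s\rfloor$ disjoint batches of size $s=\lceil\sqrt{n/\psi(n)}\rceil$, and take the majority vote. Since $s\to\infty$, each run eventually has zero error with probability at least $3/4$. By Hoeffding's inequality, more than half the runs have zero error except with probability $e^{-r/8}$. In that event the vote has zero error. Finally, $r/\psi(n)\to\infty$. □

**Proposition 1.** If $H$ is not large, source data are sufficient for $\mathcal T_1$ and for $\mathcal T_2$.

*Proof.* For $\mathcal T_1$, run the learner $B$ of (F3) on the source sample. The source is realizable, and by overlap zero source error implies zero target error. Apply Lemma 5.

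For $\mathcal T_2$, the source need not be realizable. We label target points using a predictor trained on the source, an idea used by Ben-David, Shalev-Shwartz and Urner (2012). The additional step is to estimate how many points can be labeled without a single mistake.

For $g:X\to\{0,1,*\}$, define

$$L(g)=Q\{g(x)=1-y\}+P_X\{g=*\}.$$

If $P\le CQ$, then $C\ge1$ and $P\{g(x)\ne y\}\le CL(g)$. Since the target is realizable, $\eta\in\{0,1\}$ holds $P_X$-almost surely. So $L$ vanishes on the function that equals $\eta$ where $\eta\in\{0,1\}$ and equals $*$ elsewhere. Enumerating the $\mathcal A$-measurable functions into $\{0,1,*\}$ as $g_1,g_2,\ldots$, we get $\inf_iL(g_i)=0$.

Using $s$ points from each sample, let $\hat g$ minimize the empirical version $\hat L$ among $g_1,\ldots,g_s$. Put $u=\hat L(\hat g)+2s^{-1/4}$. By Hoeffding's inequality, except with probability $4se^{-2\sqrt s}$,

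$$L(\hat g)\le u\le u_s:=\min_{i\le s}L(g_i)+4s^{-1/4},$$

and $u_s\to0$.

Label $k=\lfloor u^{-1/2}\rfloor\le s$ fresh target points by $\hat g$, replacing $*$ by 0, and give them to $B$. Conditionally on a first stage satisfying the display, this sample differs from a correctly labeled one with probability at most $kCu\le C\sqrt{u_s}$. Also $k\ge\lfloor u_s^{-1/2}\rfloor\to\infty$. By (F3), the output has zero error with probability tending to 1. The procedure uses at most $2s$ points from each sample, so Lemma 5 applies. □

**Proposition 2.** If $H$ is small, source data are sufficient for $\mathcal T_5$, and hence for all five families.

*Proof.* Let $D$ be as in Definition 5. Partition $H$ into finitely many parts according to the restriction to $X\setminus D$, and let $K_1,\ldots,K_r$ be the pointwise closures of the parts. Each $K_j$ is compact and metrizable, and is countable by Lemma 2(b). Fix enumerations of $D$ and of each $K_j$.

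By dominated convergence, $\mathrm{Err}^P$ is continuous on $K_j$. Let $c_j$ be its first minimizer there. Then $\min_j\mathrm{Err}^P(c_j)=\mathrm{Err}^P(H)$. We identify the $c_j$ and then choose among them.

*Identifying the candidates.* Estimate by empirical frequencies the number $P_X(D)$ and, for each of the first $n$ points $z\in D$, the numbers $P_X(z)$, $Q(z,0)$ and $Q(z,1)$. Put

$$\gamma_n=\sqrt{\frac{\psi(n)+\ln(6n+2)}{2n}},$$

which tends to zero. Call a task *plausible* if its values of these quantities are all within $\gamma_n$ of the estimates. By Hoeffding's inequality, the true task is plausible except with probability $e^{-\psi(n)}$.

Let $\hat c_j$ be the first member of $K_j$ that minimizes the target error over $K_j$ for some plausible task. Choose it arbitrarily if no task is plausible. We claim that for large $n$, $\hat c_j=c_j$ whenever the true task is plausible.

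In that event $\hat c_j$ comes no later than $c_j$. Put $\Delta(z)=P_X(z)(2\eta(z)-1)$. For $h\in K_j$,

$$\mathrm{Err}^P(h)-\mathrm{Err}^P(c_j)=\sum_{z\in D}(c_j(z)-h(z))\Delta(z).\tag{7}$$

Consider any sequence of tasks $(Q^n,P^n)$ whose estimated quantities lie within $2\gamma_n$ of the true ones, with corresponding $\eta^n$ and $\Delta^n$. We have $P^n_X(z)\to P_X(z)$ for each $z\in D$, and $P_X^n(D)\to P_X(D)$. Scheffé's lemma gives $\sum_{z\in D}|P^n_X(z)-P_X(z)|\to0$. If $P_X(z)>0$, then $Q_X(z)>0$ by overlap, so $\eta^n(z)\to\eta(z)$. Therefore

$$\sum_{z\in D}|\Delta^n(z)-\Delta(z)|\le\sum_{z\in D}|P^n_X(z)-P_X(z)|+2\sum_{z\in D}P_X(z)|\eta^n(z)-\eta(z)|\to0.$$

The sequence was arbitrary, so the convergence is uniform over such tasks. Each of the finitely many $h$ preceding $c_j$ has a positive gap in (7). For large $n$ it therefore has a positive gap under every plausible task. This proves the claim.

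*Choosing a candidate.* Enumerate the $\mathcal A$-simple functions with rational values in $[0,1]$. Let $\hat\eta$ minimize the empirical squared loss on the source among the first $n$ of them. For fixed $\gamma>0$ and large $n$, one of these is within $\gamma$ of $\eta$ in squared $L^2(Q_X)$ distance. Hoeffding's inequality then gives $\int(\hat\eta-\eta)^2dQ_X\le3\gamma$, except with probability $2ne^{-2n\gamma^2}$. With $w=dP_X/dQ_X$, it follows that for every $T>0$,

$$\int|\hat\eta-\eta|\,dP_X\le T\sqrt{3\gamma}+P_X\{w>T\}.$$

Choosing $T$ and then $\gamma$ makes this as small as we wish.

Since $\mathrm{Err}^P(h)=\int|h-\eta|\,dP_X$, we estimate it by the average of $|h-\hat\eta|$ over the unlabeled target sample. By Hoeffding's inequality conditionally on the source sample, the estimates for $c_1,\ldots,c_r$ reach any fixed accuracy except with exponentially small probability. Take this accuracy below half the smallest positive gap between their errors; if there is no such gap, every candidate is optimal.

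Output the $\hat c_j$ with the smallest estimate. For large $n$, its excess error is zero except with probability $e^{-\psi(n)}+Ce^{-cn}$, where $C,c>0$ depend on the task. □

This completes the proof of Theorem 3.

## 7 Conclusion

The impossibility theorems of Ben-David, Lu, Luu and Pál persist, for exactly the classes with an infinite Littlestone tree, after three concessions to the learner:

1. It receives labeled target examples.
2. The source distribution covers the target.
3. The task stays fixed while the samples grow.

Under each of the five sets of assumptions considered, source data either make target labels unnecessary or leave the achievable rates unchanged. On uncountable domains, the second outcome occurs even for classes as simple as integer thresholds.

Our notion of rate ignores task-dependent constants. It remains to determine how much source data can improve those constants, for instance the coefficient of $1/\ell$. It would also be interesting to find weak regularity assumptions that give a benefit strictly between the two outcomes for general hypothesis classes.
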